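\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Tight Spectral Bounds for the Lemke--Howson Algorithm under Bounded Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the number of pivots that the Lemke--Howson algorithm needs when its input may first be changed by at most $\varepsilon$. The governing parameter is $\xi^\star$, a weighted form of the normalized sum of positive eigenvalues introduced by Tsaknakis and Spirakis. For large $n$, $1\le\xi\le\log_2 n$ and $n^{-1/8}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, we construct a bimatrix game with at most $n$ strategies and $\xi^\star\le\xi$ on which the algorithm takes $n^{\Omega(\xi/\varepsilon)}$ pivots, for every missing label and after every perturbation of size $\varepsilon$. No complexity assumption is used. In particular, $n^{\Omega(\log n)}$ pivots can be necessary even after the best perturbation of small constant size. The exponent is tight: for every game, a truncated Gaussian perturbation computed from its positive spectrum leads to an $8\varepsilon$-well-supported equilibrium in $O(n^2\varepsilon^{-2}\log n)\,n^{12\xi^\star/\varepsilon}$ expected pivots.
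\end{abstract}

\section{Introduction and notation}

Computing a Nash equilibrium of a two-person game is PPAD-complete \cite{CDT}. The standard method, the Lemke--Howson algorithm \cite{LH}, can take exponentially many pivots \cite{SvS}. The known schemes for $\varepsilon$-approximate equilibria are of a different kind: they search through small supports \cite{LMM} or through a grid \cite{KT,ALSV,Bar}. Tsaknakis and Spirakis \cite{TS} proposed that the cost of such a search is governed by the positive eigenvalues $\lambda_1,\ldots,\lambda_m$ of the symmetrized payoff matrix. They stated a bound $n^{\xi(m)/\varepsilon}$ with $\xi(m)=\sum_{i\le m}\lambda_i/n$, and suggested that this spectrum classifies games by difficulty.

Someone who wants only an approximate equilibrium may change the input by $\varepsilon$ before pivoting. Since small perturbations make the simplex method polynomial \cite{ST,KS}, it is natural to ask what they do for complementary pivoting. We show that the answer is the expression $n^{\xi/\varepsilon}$, up to a constant factor in the exponent, once $\xi(m)$ is replaced by its maximum $\xi^\star$ over all weightings of the strategies.

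The main result is an unconditional lower bound (Theorem~\ref{thm:lower}). For large $n$, $1\le\xi\le\log_2 n$ and $n^{-1/8}\le\varepsilon\le\varepsilon_0$, there is a game with $\xi^\star\le\xi$ such that \emph{all} Lemke--Howson paths of \emph{all} its $\varepsilon$-perturbations have length $n^{\Omega(\xi/\varepsilon)}$. The paths need that long even to reach an $\varepsilon_0$-approximate equilibrium. For small constant $\varepsilon$ and $\xi=\log_2 n$ the bound is $n^{\Omega(\log n)}$, the same order as the exhaustive search of \cite{LMM}. The game contains a reversible counter, protected by an error-correcting code, and the path must run through all its states.

The matching upper bound (Theorem~\ref{thm:upper}) holds for every game and uses no grid. Its proof compares the game with one whose positive spectrum has been reversed. For fixed $\varepsilon$ it gives polynomially many expected pivots on every class with bounded $\xi^\star$.

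We use the following notation.
\begin{itemize}
\item $[k]=\{1,\ldots,k\}$, $e$ is the all-ones vector, $e_i$ is a unit vector, and $\Delta_k$ is the set of $k$-dimensional probability vectors. The superscript $\tau$ denotes transposition, and $X\succeq Y$ means that $X-Y$ is positive semidefinite.
\item Payoffs lie in $[0,1]$. The $n\times n$ matrix $A$, $n\ge2$, is either the payoff matrix of a symmetric game or, for a bimatrix game $(R,C)$ with $n$ strategies in total, the matrix $\left[\begin{smallmatrix}0&R\\ C^\tau&0\end{smallmatrix}\right]$.
\item $H=A+A^\tau$, and $m$ is its number of positive eigenvalues. When $H$ is the adjacency matrix of a graph, this is the \textbf{induced graph} of \cite{TS}.
\item A profile is an \textbf{$\varepsilon$-approximate} equilibrium if each player's regret is at most $\varepsilon$. It is \textbf{$\varepsilon$-well-supported} if every pure strategy that is played, i.e.\ has positive probability, is an $\varepsilon$-best response.
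\end{itemize}

\section{Related results}

Savani and von Stengel \cite{SvS} obtained exponentially long paths for every missing label in unperturbed games. Goldberg, Papadimitriou and Savani \cite{GPS} made Lemke--Howson paths simulate computations and proved that finding their endpoints is PSPACE-complete. Perturbing the game before pivoting was proposed as a heuristic in \cite{GPRS}. Smoothed bounds on homotopy paths, exponential in the dimension, appear in \cite{ADDYZ}.

The known obstacles under perturbation apply to all algorithms, but are conditional. Unless PPAD has randomized polynomial algorithms, exact equilibria cannot be found in smoothed polynomial time \cite{CDT}, even with independent entrywise noise of constant size \cite{BBHR}. Under the exponential time hypothesis (ETH) for PPAD, the bound of \cite{LMM} is nearly optimal for small constant $\varepsilon$ \cite{Rub}. Golowich \cite{Gol} extends this to vanishing $\varepsilon$, using also a PCP for PPAD. We know of no earlier unconditional superpolynomial bound on Lemke--Howson paths that survives perturbations of constant size. The table compares the bounds, with $\xi^\star\le\xi$ and the ranges of Section 1 in its last two rows.

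\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method & Cost & Hypothesis\\
\hline
Search over small supports \cite{LMM} & $n^{O(\log n/\varepsilon^2)}$ & none\\
Any algorithm, small constant $\varepsilon$ \cite{Rub} & $\ge n^{\log^{1-o(1)}n}$ & ETH for PPAD\\
Lemke--Howson, best perturbation & $n^{\Omega(\xi/\varepsilon)}$ & none\\
Lemke--Howson, spectral perturbation & $n^{O(\xi/\varepsilon)}$ & none\\
\hline
\end{tabular}
\end{center}

We use no theorem of \cite{TS}. For arbitrary games the unweighted $\xi(m)$ is not the right parameter, because appending $n^2$ copies of a strictly dominated strategy makes it bounded. With $\xi^\star$, the grid method of \cite{TS} and a standard sampling argument already give time $n^{O(1+\xi^\star/\varepsilon)}$. What our upper bound adds is that pivoting attains this exponent.

Several ingredients are borrowed. Perturbing a right-hand side follows \cite{KS}, and integral formulas for the expected number of equilibria appear in \cite{MB}. The lower bound uses two copies of a game as in \cite{GPS}, the hide-and-seek game of \cite{Alt}, and strategies that carry blocks of a large assignment as in birthday repetition \cite{AIM,BPR,Rub}. The encoding by symmetric matrices is that of \cite{Blom,RSK}.

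\section{Perturbed games and pivoting}

Let $\bar A$ be obtained from $A$ by adding $1$ to every payoff. The zero blocks of a bimatrix game stay zero.

\begin{definition}
For $0<\varepsilon\le1/4$, an \textbf{$\varepsilon$-perturbation} is a pair $(\tilde A,q)$, where $\tilde A$ is obtained from $\bar A$ by changing each payoff by at most $\varepsilon$, and $\|q-e\|_\infty\le\varepsilon$.
\end{definition}

Let $\Pi=\{z\ge0:\tilde Az\le q\}$ and $w=q-\tilde Az$. The Lemke--Howson algorithm with \textbf{missing label} $k$ starts at $z=0$ and follows edges of $\Pi$, one per pivot, on which $z_iw_i=0$ for all $i\ne k$. It stops at a point $z\neq0$ with $z^\tau w=0$. Normalizing $z$, or its row and column parts in a bimatrix game, gives a strategy profile. The usual algorithm has $q=e$; another $q$ amounts to rescaling the payoffs of each strategy by a factor close to $1$.

If $\Pi$ is simple, no vertex is repeated, and each inner vertex of the path has a \textbf{duplicate label} $j\ne k$ with $z_j=w_j=0$. Our lower bound also covers degenerate $\Pi$, with any terminating rule for ties.

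\begin{lemma}\label{lem:br}
If $z\in\Pi$ and $w_i=0$, then $i$ is an $8\varepsilon$-best response, in the original game, to the opponent's normalized strategy.
\end{lemma}
\begin{proof}
The opponent's part of $z$ has sum at least $(1-\varepsilon)/(2+\varepsilon)\ge1/3$. Also $(\tilde Az)_{i'}-(\tilde Az)_i\le2\varepsilon$ for all $i'$. Normalizing gives a gap of at most $6\varepsilon$, and restoring the payoffs adds at most $2\varepsilon$.
\qed
\end{proof}

In particular, the algorithm ends at an $8\varepsilon$-well-supported equilibrium.

\section{Spectral representation}

For a symmetric matrix $X$, let $X_+$ be the part of its spectral decomposition with positive eigenvalues. Let $D_p$ be the diagonal matrix with diagonal $p$.

\begin{definition}
The \textbf{weighted energy} of the game is
\[
\xi^\star=\max_{p\in\Delta_n}\ \mathrm{tr}\,\big(D_p^{1/2}HD_p^{1/2}\big)_+ .
\]
\end{definition}

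The uniform vector $p$ gives $\xi(m)$.

\begin{theorem}\label{thm:dual}
We have $\xi^\star=\min\{\max_iQ_{ii}: Q\succeq0,\ Q\succeq H\}$. Moreover:
\begin{enumerate}
\item[(a)] $\xi(m)\le\xi^\star\le\sqrt m\,\max_{i,j}|H_{ij}|$, and $\xi^\star=\xi(m)$ if the induced graph is vertex-transitive.
\item[(b)] If $H=UV^\tau+VU^\tau$ and all rows of $U$ and $V$ have squared norm at most $\gamma$, then $\xi^\star\le2\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the minimax theorem, the minimum equals $\max_p\inf_Q\mathrm{tr}(D_pQ)$. For $p>0$, the substitution $Q'=D_p^{1/2}QD_p^{1/2}$ shows that the infimum is the trace in the definition. The infimum is monotone in $p$ and that trace is continuous, so boundary points $p$ give nothing larger.

For (a), the matrix $D_p^{1/2}HD_p^{1/2}$ has at most $m$ positive eigenvalues and Frobenius norm at most $\max|H_{ij}|$. In the transitive case, $Q=H_+$ has constant diagonal $\xi(m)$. For (b), take $Q=\frac12(U+V)(U+V)^\tau$, so that $Q-H=\frac12(U-V)(U-V)^\tau$.
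\qed
\end{proof}

Thus the best $Q$ solves a semidefinite program. If the induced graph has some orientation with out-degrees at most $d$, then (b) gives $\xi^\star\le2\sqrt d$: take $V=d^{1/4}I$ and let $U$ be $d^{-1/4}$ times the matrix of that orientation.

\section{Approximating an equilibrium}

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. For a compact convex set $X$ put
\[
W(X)=\int_{\mathbb R^d}\max_{v\in X}\varphi(u-v)\,du .
\]
This is the Wills functional of $X/\sqrt{2\pi}$, the sum of its intrinsic volumes. We use McMullen's inequality \cite{McM} (see also \cite{Vit,Mou}): for a standard Gaussian vector $\zeta$,
\begin{equation}\label{eq:mcm}
W(X)\le\exp\Big(\mathbb E\max_{v\in X}\zeta^\tau v\Big).
\end{equation}

\begin{lemma}\label{lem:seg}
Adding a segment of length $\ell$ to $X$, in the Minkowski sense, multiplies $W(X)$ by at most $1+\ell$.
\end{lemma}
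\begin{proof}
The integrand is proportional to $\exp(-\mathrm{dist}(u,X)^2/2)$, so it is unimodal on each line parallel to the segment. If its maximum on the line is $M$, the segment increases its integral over the line by $\ell M$. That integral was at least $\sqrt{2\pi}M$, since the integrand dominates a Gaussian curve of variance $1$ and height $M$.
\qed
\end{proof}

The next lemma bounds the number of solutions of a complementarity problem by the geometry of its positive part. Let $Z=\{z\ge0:e^\tau z\le3\}$.

\begin{lemma}\label{lem:count}
Let $B$ be a square matrix, $Q\succeq0$ and $Q\succeq B+B^\tau$. Let $q$ be Gaussian with any mean and nonsingular covariance $\Sigma$. The expected number of $z\in Z$ with $w=q-Bz\ge0$ and $z^\tau w=0$ is at most $W(\Sigma^{-1/2}QZ)$.
\end{lemma}
\begin{proof}
By continuity of $W$ we may assume that $Q$ is positive definite. For every vector $v$,
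\[
\|Q^{-1/2}(B-Q)v\|^2-\|Q^{-1/2}Bv\|^2=v^\tau Qv-2v^\tau Bv\ge0 .
\]
The same holds for principal submatrices. Hence, for every index set $S$,
\begin{equation}\label{eq:det}
|\det B_{SS}|\le|\det(B-Q)_{SS}| .
\end{equation}
Let $\Omega_S$ be the set of pairs $(z,w)$ such that $z\in Z$ has support $S$, $w\ge0$ and $w_S=0$. Its coordinates are $z_i$ for $i\in S$ and $w_i$ for $i\notin S$. If $\psi$ is the density of $q$, the expected number of solutions with support $S$ is
\[
|\det B_{SS}|\int_{\Omega_S}\psi(Bz+w).
\]
This includes singular $B_{SS}$, for which a solution exists with probability zero.

The map $(z,w)\mapsto u=(B-Q)z+w$ is injective on $\bigcup_S\Omega_S$. Indeed, two pairs with the same image satisfy
\[
0\le z^\tau w'+(z')^\tau w=(z-z')^\tau(B-Q)(z-z')\le-\tfrac12(z-z')^\tau Q(z-z'),
\]
so they coincide. Apply (\ref{eq:det}), change variables to $u$, and sum over $S$. The total is at most $\int\max_{z\in Z}\psi(u+Qz)\,du=W(\Sigma^{-1/2}QZ)$.
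\qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le1/4$, $Q\succeq0$, $Q\succeq H$, and let $\gamma>0$ satisfy $\gamma\ge\max_iQ_{ii}$. Put
\[
\sigma=\frac{\varepsilon}{2\sqrt{\ln n}},\qquad \Sigma=\frac{\sigma^2}{2}\Big(I+\frac Q\gamma\Big).
\]
Draw $q$ from the Gaussian distribution with mean $e$ and covariance $\Sigma$, conditioned on $\|q-e\|_\infty\le\varepsilon$. For every missing label, the Lemke--Howson algorithm on $(\bar A,q)$ finds an $8\varepsilon$-well-supported equilibrium in an expected number of pivots at most
\[
O(n^2\varepsilon^{-2}\log n)\; n^{12\gamma/\varepsilon}.
\]
\end{theorem}
\begin{proof}
Each $q_i$ has variance at most $\sigma^2$, so the conditioning event has probability at least $1-1/n\ge1/2$. On this event $\Pi\subseteq Z$, and $\Pi$ is almost surely simple.

Let $k$ be the missing label, $J=[n]\setminus\{k\}$ and $j\in J$. Let $B$ be $\bar A_{JJ}$ with column $j$ replaced by $\bar A_{Jk}$. Take a vertex of the path with duplicate label $j$, and move its entry $z_k$ to position $j$. Since $z_j=w_j=0$, the result solves the problem of Lemma~\ref{lem:count} for $(B,q_J)$. Distinct vertices give distinct solutions.

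Write $B=\bar A_{JJ}+ce_j^\tau$ with $\|c\|_\infty\le2$. Since $\bar A+\bar A^\tau\preceq H+2ee^\tau$, the lemma applies with
\[
\hat Q=Q_{JJ}+2ee^\tau+(c+e_j)(c+e_j)^\tau .
\]
The set $\Sigma_{JJ}^{-1/2}\hat QZ$ lies in the sum of $X=\Sigma_{JJ}^{-1/2}Q_{JJ}Z$ and two segments of length $O(\sqrt n/\sigma)$. By Lemma~\ref{lem:seg}, the expected number of solutions is $O(n/\sigma^2)\,W(X)$.

From $Q_{JJ}\preceq(2\gamma/\sigma^2)\Sigma_{JJ}$ we get $Q_{JJ}\Sigma_{JJ}^{-1}Q_{JJ}\preceq(2\gamma/\sigma^2)Q_{JJ}$. So $X$ is the convex hull of $n$ points of norm at most $3\sqrt2\,\gamma/\sigma$. By (\ref{eq:mcm}),
\[
\ln W(X)\le\frac{3\sqrt2\,\gamma}{\sigma}\sqrt{2\ln n}=\frac{12\gamma\ln n}{\varepsilon}.
\]
Sum over $j$, and multiply by $2$ for the conditioning.
\qed
\end{proof}

By Theorem~\ref{thm:dual} we can take $\gamma=\xi^\star$ (if $\xi^\star=0$, take $Q=0$ and let $\gamma\to0$). In particular, perturbed pivoting meets the general bound $n^{O(\sqrt m/\varepsilon)}$ of \cite{TS}, up to a polynomial factor. It likewise meets $n^{O(\xi(m)/\varepsilon)}$ for every orientation of a vertex-transitive graph.

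\section{Games with long paths}

\begin{theorem}\label{thm:lower}
There are constants $c,\varepsilon_0>0$ and $n_0$ with the following property. For $n\ge n_0$, $1\le\xi\le\log_2n$ and $n^{-1/8}\le\varepsilon\le\varepsilon_0$, there is a bimatrix game with at most $n$ strategies and $\xi^\star\le\xi$ such that, for every $\varepsilon$-perturbation and every missing label, the Lemke--Howson algorithm makes at least $n^{c\xi/\varepsilon}$ pivots. It makes that many before its path meets any $\varepsilon_0$-approximate equilibrium of the game.
\end{theorem}

We describe the game here and analyze it in the next section. It has two copies, one of which does not contain the missing label. In each copy the players' supports store the states of a counter in two memory banks. A clock decides which bank keeps its state while the other is rewritten. The clock moves on a loop, which can be entered or left only when the counter is in its initial state.

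Fix positive integers $g,\kappa,r$. Put $G=2g$ and $K=8\kappa$, and let $F$ be the field with $2^r$ elements.

\paragraph{The code.}
Choose $a_1,\ldots,a_K\in\{0,1\}^\kappa\subseteq F^\kappa$ such that
\begin{equation}\label{eq:code}
|\{j:b^\tau a_j\ne0\}|\ge K/4\qquad\text{for every nonzero } b\in F^\kappa .
\end{equation}
For a fixed nonzero binary $b$, random vectors fail with probability at most $\exp(-K/8)<2^{-\kappa}$. So some choice works for all binary $b$. It then works for all $b$: apply to the entries of $b$ an $\mathbb F_2$-linear functional that does not annihilate them all.

\paragraph{The counter.}
Let $\mathcal V$ be the space of tuples $u=(U_1,\ldots,U_g)$ of symmetric $\kappa\times\kappa$ matrices over $F$. Its coordinates are the $D=g\kappa(\kappa+1)/2$ entries on and above the diagonals. Identify $\mathcal V$ with the extension of $F$ of degree $D$. Multiplication by a primitive element permutes $\mathcal V\setminus\{0\}$ cyclically. By Gaussian elimination, this map is a product $f_{P-1}\circ\cdots\circ f_0$ of $1\le P\le2D^2$ invertible maps, each of which scales a coordinate or adds a multiple of one coordinate to another.

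A \textbf{state} is a pair $s=(\pi,u)\in\mathbb Z_P\times\mathcal V$. Define the bijection
\[
\Phi(\pi,u)=(\pi+1,f_\pi(u)).
\]
Fix $s_0=(0,u_0)$ with $u_0\ne0$. Its orbit has length $N=P(2^{rD}-1)$.

The \textbf{symbols} of $s$ are $s[\rho,j]=(\pi,U_\rho a_j)$ for $\rho\in[g]$ and $j\in[K]$. By (\ref{eq:code}), for any two distinct states there is a $\rho$ for which their symbols differ at $K/4$ or more indices $j$.

For $\iota\in\{-1,0,1\}$ we have $\Phi^\iota(\pi,u)=(\pi+\iota,u+\alpha Y)$, where $\alpha$ is a coordinate of $u$. Both $Y\in\mathcal V$ and the position of $\alpha$ depend only on $(\pi,\iota)$. Thus $\alpha$ is an entry of $U_{\rho'}v$ for an index $\rho'=\rho'(\pi,\iota)$ and a unit vector $v=v(\pi,\iota)$. Hence there are functions $\mathrm{out}_{\iota,\rho,j}$ on $\mathbb Z_P\times F^\kappa\times F^\kappa$ such that
\begin{equation}\label{eq:out}
\Phi^\iota(s)[\rho,j]=\mathrm{out}_{\iota,\rho,j}(\pi,\;U_\rho a_j,\;U_{\rho'}v).
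\end{equation}

\paragraph{The strategies.}
A pure strategy of either player is any combination of:
\begin{itemize}
\item a \textbf{copy}, $1$ or $2$;
\item a \textbf{location} $(\beta,\rho,j)\in\{0,1\}\times[g]\times[K]$, where $\beta$ is its \textbf{bank} and $\rho$ its \textbf{register};
\item a \textbf{test}, which is a sign and a set $T$ of locations with a common bank and register;
\item \textbf{estimates} $\hat\mu,\hat\eta,\hat d$, and for the row player also $\hat\nu$, all multiples of $10^{-4}$ in $[-1,1]$;
\item a \textbf{guess} $(\pi,b,b')\in\mathbb Z_P\times F^\kappa\times F^\kappa$;
\item for the row player, a \textbf{command}: \textsf{up}, \textsf{start}, \textsf{left} or \textsf{right}.
\end{itemize}
These data determine three further attributes. The \textbf{source} of the strategy is bank $0$ if $\hat\eta<0.8$, and bank $1$ otherwise. Let $\hat\varsigma=1$ if $\hat d\ge0$ and $\hat\varsigma=-1$ otherwise. The \textbf{offset} is
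\[
\iota=\begin{cases}0&\text{if $\beta$ is the source,}\\ \hat\varsigma&\text{if $\beta=1$ and the source is $0$,}\\ -\hat\varsigma&\text{if $\beta=0$ and the source is $1$.}\end{cases}
\]
The \textbf{output} is $\mathrm{out}_{\iota,\rho,j}(\pi,b,b')$, with one exception, the \textbf{reset}: if $\beta=0$ and $\hat\eta<0.2$, the output is $s_0[\rho,j]$.

\paragraph{The payoffs.}
Let $\omega=10^{-8}$, and let $\chi$ be the indicator that the two strategies have the same copy. The payoffs are sums of the following terms, of which P2--P5 are paid only when $\chi=1$.
\begin{description}
\item[P1.] The row player gets $4000\chi-(\hat\nu-\chi)^2$. The column player gets $4000(1-\chi)-(\hat\mu-\chi)^2$.
\item[P2.] The column player loses the squared distance from its $(\hat\eta,\hat d)$ to a point set by the row player's command: $(1,0)$ for \textsf{up} and \textsf{start}, $(0,1)$ for \textsf{right}, and $(0,-1)$ for \textsf{left}. The row player loses the squared distance between the two players' triples $(\hat\mu,\hat\eta,\hat d)$.
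\item[P3.] The value of a test at a location $\ell$ is $\pm(\mathbf 1[\ell\in T]-|T|/(GK))$. Each player receives from the opponent the value of its own test at the opponent's location.
\item[P4.] A strategy at $(\beta,\rho,j)$ with guess $(\pi,b,b')$ and offset $\iota$ gets $\omega$ for each of two checks that succeeds. Both require the opponent to be in its source bank, with an output $(\pi,o)$ having the same $\pi$. Let $j'$ be the last component of the opponent's location. The first check requires register $\rho$ and $b^\tau a_{j'}=o^\tau a_j$. The second requires register $\rho'(\pi,\iota)$ and $(b')^\tau a_{j'}=o^\tau v(\pi,\iota)$.
\item[P5.] Let $h(t)$ be $40t-5$ truncated to $[-3,3]$, and let $\hat\theta=\max(|\hat\mu-\frac12|,|\hat\nu-\frac12|)$. Let $\chi_0$ indicate that the column strategy is in bank $0$ and its output differs from the symbol of $s_0$ at its location. In terms of its own estimates, the row player gets $\omega/G$ times
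\[
\begin{array}{ll@{\qquad}ll}
\hat\eta&\text{for \textsf{up},}&\hat\eta+1-8G\chi_0&\text{for \textsf{start},}\\[2pt]
\frac12+h(\hat\theta)&\text{for \textsf{right},}&\frac12-h(\hat\theta)&\text{for \textsf{left}.}
\end{array}
\]
\end{description}
Apart from the terms with coefficient $4000$, each player's payoff lies in $[-20,20]$. To obtain $(R,C)$, add $20$ and divide by an absolute constant $\Lambda\ge4040$.

\begin{lemma}\label{lem:size}
The game has $O(g^42^{15\kappa r})$ strategies. If $\Lambda$ is large enough, then $\xi^\star\le\kappa$.
\end{lemma}
\begin{proof}
The number of strategies is $O(GK\cdot G2^K\cdot P\,2^{2\kappa r})$, and $P\le2g^2\kappa^4$.

We write the entries of $\Lambda(R+C)$ as inner products of vectors of squared norm $O(\kappa)$, and apply Theorem~\ref{thm:dual}(b). The term P3 cancels. The terms P1, P2, P5 and the constant are bounded, and depend on each strategy only through a bounded number of types. So they need vectors of bounded norm.

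For a check in P4, index the coordinates by a copy, a bank, a register, $\pi$, an index $j'$, a query vector (some $a_j$ or a unit vector), and an element of $F$. The checking strategy has a $1$ for each $j'$, at the field element given by the left side of its equation. The opponent has a $1$ for each query vector, at the element given by the right side. All other entries are $0$. The squared norms are at most $K+\kappa$, and there are four checks in total.
\qed
\end{proof}

From now on $\Lambda$ is fixed. We put $\varepsilon'=32\Lambda\varepsilon$, and let $g$ be the largest integer with
\begin{equation}\label{eq:g}
\varepsilon'\le10^{-3}\,\omega/G .
\end{equation}
We choose $\varepsilon_0\le1/\Lambda$ so small that $g\ge1$. Then $g=\Theta(1/\varepsilon)$ and $g\le1/\varepsilon$.

\section{Following the path}

Fix one copy. Let $\mu$ and $\nu$ be the probabilities that the row and the column player give to it, and put
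\[
\theta=\max(|\mu-\tfrac12|,|\nu-\tfrac12|).
\]
Call a profile \textbf{regular} if $\theta\le1/4$ and every played strategy of this copy is an $8\varepsilon$-best response. In the next four lemmas all profiles are regular and all strategies belong to this copy.

Let $x$ and $y$ be the players' distributions conditioned on the copy. The position of the clock is
\[
\eta=x(\textsf{up})+x(\textsf{start}),\qquad d=x(\textsf{right})-x(\textsf{left}).
\]
We measure a player's payoffs before the division by $\Lambda$, and divide them by the opponent's probability of the copy. Then P2--P5 become expectations under $y$ or $x$, and no played strategy gains more than $\varepsilon'$ by a change within the copy.

\begin{lemma}\label{lem:est}
The estimates of every played strategy are within $10^{-3}$ of the corresponding quantities $\mu,\nu,\eta,d$. Any $K/4$ locations with a common bank and register have probability at least $1/(8G)$ under both $x$ and $y$.
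\end{lemma}
\begin{proof}
Up to an additive constant, each estimate costs its squared distance from a target, with weight at least $1$. The column player's targets are $\mu,\eta,d$. The row player's targets are $\nu$ and the $y$-averages of the column player's estimates. Move one estimate to the grid point nearest its target, and for the row player change the command to \textsf{up}. This loses at most $5\omega$ in P4 and P5. So the squared distance was at most $10^{-8}+5\omega+\varepsilon'<(5\cdot10^{-4})^2$. Applying this to the column player and then to the row player gives the first claim.

Let $\delta_x,\delta_y\ge0$ be the largest expected values of a test under $x$ and under $y$. A row strategy can switch to the best test and a uniformly random location. It then gets $\delta_y$ from P3 on average, because every test has mean zero at a uniform location. It loses at most $2\omega(1/G+\delta_y)$ in P4, because a register of a bank has probability at most $1/G+\delta_y$. The same holds for the column player. Average over the played strategies and add the two inequalities. Since P3 is zero-sum,
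\[
(1-2\omega)(\delta_x+\delta_y)\le2\varepsilon'+4\omega/G .
\]
Hence $\delta_x,\delta_y\le1/(8G)$. A set of $K/4$ locations has uniform probability $1/(4G)$, which gives the second claim.
\qed
\end{proof}

Given a bank and a state $s$, consider the strategies in that bank whose output differs from the symbol of $s$ at their location. The \textbf{error} of the bank for $s$ is the larger of their probabilities under $x$ and $y$. The bank \textbf{stores} $s$ if this error is zero. Storing depends only on the supports, and by Lemma~\ref{lem:est} a bank stores at most one state.

\begin{lemma}\label{lem:read}
Suppose a bank has error less than $1/(100G)$ for $s$. Then every played strategy with this source, unless it is reset, outputs the symbol of $\Phi^\iota(s)$ at its location, where $\iota$ is its offset.
\end{lemma}
\begin{proof}
By (\ref{eq:out}) it suffices to show that its guess is $(\pi,U_\rho a_j,U_{\rho'}v)$, where $s=(\pi,u)$. Consider first the opponents in the source bank whose outputs are correct. Since the matrices $U_\rho$ are symmetric, this guess passes each check against all such opponents in the register concerned. A guess with a different $\pi$ passes no check against them. Any other guess with the same $\pi$ fails one check on at least $K/4$ locations of a register, by (\ref{eq:code}).

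By Lemma~\ref{lem:est}, a wrong guess therefore loses at least $\omega(\frac18-\frac1{100})/G$ against correct outputs. It gains at most $2\omega/(100G)$ against incorrect ones. The difference exceeds $\varepsilon'$, and the guess affects no other term of its owner's payoff.
\qed
\end{proof}

\begin{lemma}\label{lem:clock}
The commands satisfy the following.
\begin{enumerate}
\item[(a)] If $\theta=1/4$, only \textsf{right} is played. If $\theta=1/25$, only \textsf{left} is played.
\item[(b)] If $\eta>0.55$, or if bank $0$ stores $s_0$, then $|d|=1-\eta$.
\item[(c)] If bank $0$ stores a state other than $s_0$, then $\eta=0$ or $\eta\ge0.45$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:g}), the command of a played strategy maximizes the expectation of the four expressions in P5 to within $10^{-3}$. In the two cases of (a), $h(\hat\theta)$ is $3$ and $-3$ respectively. The stated command then has value $3.5$ and the others at most $2$.

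For (b), suppose that \textsf{left} and \textsf{right} are both played. We have $|h(\hat\theta)-h(\theta)|\le0.04$, so comparison with \textsf{up} gives $\frac12\pm h(\theta)\ge\eta-0.042$ for both signs. Thus $\eta\le0.542$. If bank $0$ stores $s_0$, comparison with \textsf{start} gives the impossible $\eta+1\le0.542$. So under either hypothesis at most one of the two is played.

For (c), Lemma~\ref{lem:est} gives $\mathbb E_y\chi_0\ge1/(8G)$, so \textsf{start} is worth at most $\hat\eta$. One of \textsf{left} and \textsf{right} is worth at least $\frac12$. If $\eta>0$, then some played strategy has $\hat\eta\ge0.499$.
\qed
\end{proof}

Let $\varsigma$ be the sign of $d$. For a state $s$, define two conditions:
\begin{description}
\item[$E(s)$:] Bank $0$ stores $s$. If $\eta>0.7$, bank $1$ stores $\Phi^{\varsigma}(s)$. Either $s=s_0$ or $\eta\ge0.45$.
\item[$O(s)$:] Bank $1$ stores $s$. If $\eta<0.9$, bank $0$ stores $\Phi^{-\varsigma}(s)$.
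\end{description}

\begin{lemma}\label{lem:keep}
Let a regular profile vary continuously over an interval of time. If $\eta\le0.85$ throughout and $E(s)$ holds at some time, then $E(s)$ holds throughout. The same is true of $O(s)$ if $\eta\ge0.75$ throughout.
\end{lemma}
\begin{proof}
When $0.6<\eta<0.95$, Lemma~\ref{lem:clock}(b) gives $|d|>0.05$. There $\varsigma$ is locally constant, and every played strategy has $\hat\varsigma=\varsigma$. Since errors vary continuously, the set of times at which the condition holds is closed. We show that it is open in the interval. Take a time at which it holds.

\emph{Case 1: $0.7<\eta<0.9$.} Under either condition, bank $0$ stores some $s'$ and bank $1$ stores $\Phi^\varsigma(s')$. At nearby times both errors are small and there is no reset. By Lemma~\ref{lem:read}, a played strategy outputs its symbol of $s'$ in bank $0$, and of $\Phi^\varsigma(s')$ in bank $1$, whichever source it has. So both banks keep their states.

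\emph{Case 2: $E(s)$ holds and $\eta\le0.7$.} At nearby times every played strategy has source $0$, and this bank has small error for $s$. A reset can occur only if $s=s_0$, when it gives the correct output. By Lemma~\ref{lem:read}, bank $0$ stores $s$, and bank $1$ stores $\Phi^\varsigma(s)$ whenever $\eta>0.7$. If $s\ne s_0$, then $\eta$ stays positive, so $\eta\ge0.45$ by Lemma~\ref{lem:clock}(c).

\emph{Case 3: $O(s)$ holds and $\eta\ge0.9$.} At nearby times every played strategy has source $1$. By Lemma~\ref{lem:read}, bank $1$ stores $s$, and bank $0$ stores $\Phi^{-\varsigma}(s)$ whenever $\eta<0.9$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Put $L=\lfloor(\log_2n)/40\rfloor$, $\kappa=\min(\lfloor\xi\rfloor,L)$ and $r=\lfloor L/\kappa\rfloor$. Then $\kappa=\Theta(\xi)$ and $L/2\le\kappa r\le L$. By Lemma~\ref{lem:size}, the game has $\xi^\star\le\xi$ and $O(n^{7/8})$ strategies, which is at most $n$ for large $n$. Also $rD\ge g\kappa L/4$, so $N=n^{\Omega(\xi/\varepsilon)}$.

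Fix a perturbation and a missing label $k$, and use the copy that does not contain $k$. Traverse the Lemke--Howson path continuously.

\emph{A regular part of the path.} Suppose $k$ is a row; the other case is symmetric. If the column part of $z$ is zero, no row inequality is tight, so $z$ is a multiple of $e_k$. If the row part is zero, no column inequality is tight, so $z=0$. Near $z=0$ the column part vanishes. Hence, at the last time when either part vanishes, $z$ is a positive multiple of $e_k$. After that time the normalized profile is continuous, and at first $\theta>1/4$.

The terms with coefficient $4000$ form a matching pennies game, in which the two regrets add up to at least $4000\theta$. So in $(R,C)$ they add up to at least $(4000\theta-80)/\Lambda$. While $\theta\ge1/25$, this is at least $80/\Lambda$, and the profile is not an $8\varepsilon_0$-approximate equilibrium. By Lemma~\ref{lem:br}, the endpoint is one. So there is a first time $t_1$ with $\theta=1/25$, and no $\varepsilon_0$-approximate equilibrium occurs up to $t_1$. Let $t_0$ be the last time before $t_1$ with $\theta=1/4$. By Lemma~\ref{lem:br}, the profile is regular on $[t_0,t_1]$.

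\emph{Epochs.} At $t_0$ we have $\eta=0$ and $d=1$ by Lemma~\ref{lem:clock}(a). All played strategies of bank $0$ are reset, so $E(s_0)$ holds. Divide $[t_0,t_1]$ into epochs. The first lasts until $\eta$ reaches $0.85$, the second until $\eta$ falls to $0.75$, the third until it reaches $0.85$ again, and so on. There are finitely many, by uniform continuity.

At $\eta=0.85$, the condition $E(s)$ implies $O(\Phi^\varsigma(s))$. At $\eta=0.75$, the condition $O(s)$ implies $E(\Phi^{-\varsigma}(s))$. Give the first epoch the index $0$, and add $\varsigma$ or $-\varsigma$ to the index at these two kinds of transition. By Lemma~\ref{lem:keep}, an epoch of index $i$ satisfies $E(\Phi^i(s_0))$ throughout if $i$ is even, and $O(\Phi^i(s_0))$ throughout if $i$ is odd.

\emph{The counter completes its cycle.} In an epoch of index $0$, Lemma~\ref{lem:clock}(b) gives $|d|\ge0.15$, so $\varsigma$ is constant. In the first epoch $\varsigma=1$. An epoch of index $0$ with $\varsigma=1$ can only be followed by index $1$, and a return from index $1$ to index $0$ requires $\varsigma=1$. By induction, the index is never negative, and every epoch of index $0$ has $\varsigma=1$.

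At $t_1$ we have $\eta=0$ and $d=-1$ by Lemma~\ref{lem:clock}(a). So the last epoch has an even index $i>0$. The last clause of $E$ gives $\Phi^i(s_0)=s_0$, whence $i\ge N$. The index changes by $\pm1$, so every even index below $N$ has occurred. Bank $0$ has therefore stored at least $N/2$ different states, and the path has shown at least $N/2$ different supports.

The support is constant inside each edge, so $M$ pivots show at most $2M+1$ supports. The path thus takes at least $(N-2)/4=n^{\Omega(\xi/\varepsilon)}$ pivots to reach $t_1$.
\qed
\end{proof}

Theorems~\ref{thm:dual}, \ref{thm:upper} and \ref{thm:lower} together give the following.

\begin{theorem}
Let $n\ge n_0$, $1\le\xi\le\log_2n$ and $n^{-1/8}\le\varepsilon\le\varepsilon_0$. For each bimatrix game with at most $n$ strategies and $\xi^\star\le\xi$, take the shortest Lemke--Howson path over all $\varepsilon$-perturbations and all missing labels. The maximum of its length over these games is $n^{\Theta(\xi/\varepsilon)}$.
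\end{theorem}

\section{Discussion and future work}

In the stated range, the weighted positive spectrum determines the worst-case exponent of perturbed pivoting up to a constant factor. The lower bound holds for every perturbation, so it holds for every distribution of noise bounded by $\varepsilon$, including noise that depends on the game. It concerns the Lemke--Howson algorithm only, and we do not claim that these games are hard for other methods. The upper bound counts pivots and treats the Gaussian sample as exact. We have not optimized any constants.

Three questions remain. First, our counter gives the exponent $\log n/\varepsilon$ for general games. Can it be extended to $\xi$ of order $\log n/\varepsilon$? That would give an unconditional $n^{\Omega(\log n/\varepsilon^2)}$ for pivoting, in line with \cite{LMM,Gol}. Secondly, the hard games are not win-lose games. Does the same lower bound hold for orientations of simple graphs? Thirdly, the noise in Theorem~\ref{thm:upper} is adapted to the game. Does independent noise achieve the exponent $O(\xi^\star/\varepsilon)$ as well?

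\begin{thebibliography}{99}
\bibitem{AIM} S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC 2014.
\bibitem{ALSV} N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. STOC 2013.
\bibitem{Alt} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. 199, 1994.
\bibitem{ADDYZ} I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884.
\bibitem{BPR} Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS 2016.
\bibitem{Bar} S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem. arXiv:1406.2296.
\bibitem{Blom} R. Blom. An optimal class of symmetric key generation systems. EUROCRYPT 1984.
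\bibitem{BBHR} S. Boodaghians, J. Brakensiek, S. Hopkins, A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. FOCS 2020.
\bibitem{CDT} X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. J. ACM 56, 2009.
\bibitem{GPRS} N. Gatti, G. Patrini, M. Rocco, T. Sandholm. Combining local search techniques and path following for bimatrix games. UAI 2012.
\bibitem{GPS} P. Goldberg, C. Papadimitriou, R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke--Howson solutions. ACM Trans. Econ. Comput. 1, 2013.
\bibitem{Gol} N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136.
\bibitem{KT} R. Kannan, T. Theobald. Games of fixed rank: a hierarchy of bimatrix games. SODA 2007.
\bibitem{KS} J. Kelner, D. Spielman. A randomized polynomial-time simplex algorithm for linear programming. STOC 2006.
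\bibitem{LH} C. Lemke, J. Howson. Equilibrium points of bimatrix games. J. SIAM 12, 1964.
\bibitem{LMM} R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.
\bibitem{MB} A. McLennan, J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. Games Econ. Behav. 51, 2005.
\bibitem{McM} P. McMullen. Inequalities between intrinsic volumes. Monatsh. Math. 111, 1991.
\bibitem{Mou} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\bibitem{RSK} K. V. Rashmi, N. Shah, P. V. Kumar. Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction. IEEE Trans. Inf. Theory 57, 2011.
\bibitem{Rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS 2016.
\bibitem{SvS} R. Savani, B. von Stengel. Hard-to-solve bimatrix games. Econometrica 74, 2006.
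\bibitem{ST} D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51, 2004.
\bibitem{TS} H. Tsaknakis, P. Spirakis. A graph spectral approach for computing approximate Nash equilibria. arXiv:0909.4686.
\bibitem{Vit} R. Vitale. The Wills functional and Gaussian processes. Ann. Probab. 24, 1996.
\end{thebibliography}

\end{document}
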